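# On the Limits of Stochastic Gradient Descent with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth convex problems with noise level $\sigma$, stochastic gradient descent with global AdaGrad stepsizes converges at the rate $\tilde O(1/T+\sigma/\sqrt T)$. Momentum improves the first term to $1/T^2$, and without noise long stepsizes improve it too. We show that no stepsize rule can improve the first term while keeping the second. We construct a quadratic with bounded i.i.d. noise on which every weighted average of the iterates has error $\Omega(1/T^2+(\sigma/T)^{2/3}+\sigma/\sqrt T)$, even if stepsizes and weights are chosen after seeing all the noise. Up to a logarithm, the bound extends to negative stepsizes and to every output in the span of the gradients. On quadratics it is tight up to constants, and it can be attained up to logarithms without knowing $\sigma$.

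## 1 INTRODUCTION

Stochastic Gradient Descent (SGD) minimizes a function $f$ through the updates
$$\boldsymbol x_{t+1}=\boldsymbol x_t-\eta_t\boldsymbol g_t,\qquad t=1,\dots,T,\tag{1}$$
where $\boldsymbol g_t=\boldsymbol g(\boldsymbol x_t,\xi_t)$ is a stochastic gradient and $\eta_t$ is a scalar. Its performance rests on the stepsizes, which are often computed from the observed gradients.

Li and Orabona (2019) analyzed the choice $\eta_t=\alpha(\beta+\sum_{i<t}\|\boldsymbol g_i\|^2)^{-1/2-\epsilon}$. For smooth convex $f$, $\epsilon=0$ and noise level $\sigma=O(1)$, their Theorem 3 gives the average iterate the rate $\tilde O(1/T+\sigma/\sqrt T)$, with no knowledge of $\sigma$.

This rate is not optimal among first-order methods, since momentum achieves $O(1/T^2+\sigma/\sqrt T)$ (Lan, 2012). Moreover, when $\sigma=0$, the update (1) itself can beat $1/T$ (Altschuler and Parrilo, 2025). This raises two questions: 1) Can a better adaptive stepsize improve the term $1/T$ and keep the term $\sigma/\sqrt T$? 2) How much can any stepsize gain at a given noise level?

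We answer the first question in the negative, and we settle the second for quadratics. With the smoothness constant and the initial distance normalized to one, the answer is
$$R(T,\sigma)=\min\left\{1,\ \max\left\{\frac1{T^2},\ \Big(\frac\sigma T\Big)^{2/3},\ \frac\sigma{\sqrt T}\right\}\right\}.$$
Our contributions are as follows.

- In Section 5.1, we prove the lower bound $\Omega(R(T,\sigma))$ on one quadratic, simultaneously for all non-negative stepsizes and all averages of the iterates.
- In Section 5.2, we allow negative stepsizes and extrapolated outputs, at the cost of a logarithm. It follows that a guarantee $O(T^{-p}+\sigma T^{-q})$ requires $p+2q\le2$. The AdaGrad rate lies on this line.
- In Section 6, we attain $R(T,\sigma)$ on all convex quadratics, up to a constant when $\sigma$ is known and up to logarithms when it is not.

Sections 2 and 3 cover earlier work and the setting. Section 4 gives the construction.

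## 2 RELATED WORK

Adaptive rates for global AdaGrad stepsizes were also obtained by Levy et al. (2018), and later in high probability by Attia and Koren (2023). Ou and Wang (2026) prove lower bounds for AdaGrad itself. The oracle bound $\Omega(1/T^2+\sigma/\sqrt T)$ (Nemirovski and Yudin, 1983) covers all rules, but it cannot separate SGD from momentum. We use its classical reduction to polynomials.

Without noise, Chebyshev stepsizes accelerate gradient descent on quadratics (Young, 1953). Lebedev and Finogenov (1971) and Agarwal et al. (2021) study their stability through partial products, as we do in Section 6. On smooth convex functions, silver stepsizes give the rate $T^{-\log_2(1+\sqrt2)}$ (Altschuler and Parrilo, 2025). Following Ma and Chen (2026) and Ye and Liu (2026), Jeong and Hong (2026) proved this rate sharp for predetermined schedules. Such bounds need not survive adaptivity: see *Adaptive Gradient Descent Breaks the Silver Rate* (2026). Controlling the number of long steps, which is central to our proofs, is also the strategy of Tsai et al. (2026) for noiseless anytime schedules.

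The closest results concern predetermined schedules under noise. Grimmer and Shen (2026) obtain exact worst-case bounds, and Bai and Zhou (2026) study long steps for strongly convex functions. *A Near Optimal Stepsize Schedule for Stochastic Gradient Method in Smooth Convex Optimization* (2026) proves a three-term lower bound for the last iterate of non-negative predetermined schedules. We share with that paper, and with Grimmer and Shen, the device of mutually orthogonal noise vectors. However, their hard functions are non-quadratic and built from the schedule, so they do not cover stepsizes that react to the gradients. Our function is fixed first, and it defeats all stepsizes and all linear outputs at once. We do not improve their bounds for predetermined schedules.

Finally, *The Sample Cost of Long Gradient Steps* (2027) allocates mini-batches along a given schedule, and Scieur et al. (2017) extrapolate the iterates of SGD. Theorem 2 limits what offline extrapolation of a run can achieve.

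## 3 PROBLEM SET-UP

**Notation.** Vectors and matrices are bold, and norms are Euclidean. Let $C_k$ be the Chebyshev polynomial of the first kind of degree $k$. With $r_{k,i}=\sin^2\frac{(2i-1)\pi}{4k}$, we have
$$C_k(1-2z)=\prod_{i=1}^k\Big(1-\frac z{r_{k,i}}\Big),\qquad \sum_{i=1}^k\frac1{r_{k,i}}=2C_k'(1)=2k^2.\tag{2}$$
We write
$$n=T+1,\qquad \Pi_t(z)=\prod_{s<t}(1-\eta_sz),\qquad N_m(u)=\#\{t\le m:|\eta_t|>u\}.$$

**Setting and Assumptions.** The function $f:\mathbb R^d\to\mathbb R$ is convex, with minimum $f^\star$ attained at a point $\boldsymbol x^\star$ such that $\|\boldsymbol x_1-\boldsymbol x^\star\|\le D$. The $\xi_t$ are i.i.d., and $\boldsymbol\zeta_t=\boldsymbol g_t-\nabla f(\boldsymbol x_t)$. We keep the labels of Li and Orabona (2019).

- **(H1)** $\nabla f$ is $M$-Lipschitz.
- **(H3)** $\mathbb E_\xi[\boldsymbol g(\boldsymbol x,\xi)]=\nabla f(\boldsymbol x)$ for all $\boldsymbol x$.
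- **(H4)** $\|\boldsymbol g(\boldsymbol x,\xi)-\nabla f(\boldsymbol x)\|\le\sigma$ for all $\boldsymbol x,\xi$.

Our lower bounds hold under (H4), which implies the sub-Gaussian condition of their Theorem 3. Our upper bounds need only the variance bound $\mathbb E_\xi\|\boldsymbol g(\boldsymbol x,\xi)-\nabla f(\boldsymbol x)\|^2\le\sigma^2$.

We take $M=D=1$. Rescaling gives the general rate $MD^2R(T,\sigma/(MD))$, whose middle term is $M^{1/3}(\sigma D^2/T)^{2/3}$.

A *linear output* is a point $\hat{\boldsymbol x}=\boldsymbol x_1-\sum_{t=1}^Ta_t\boldsymbol g_t$ with $a_t\in\mathbb R$. An *average* is a convex combination of $\boldsymbol x_1,\dots,\boldsymbol x_{T+1}$. Averages are linear outputs, and they include the last and the best iterate.

## 4 ONE PROBLEM FOR ALL STEPSIZES

Adaptive stepsizes are correlated with the noise, so the usual bias-variance decomposition fails for them. The following problem restores it along each trajectory.

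**Example 1.** Fix $\ell\in(0,1]$ and $\delta\in(0,1)$. Let $J=\lfloor\log_2(1/\ell)\rfloor$ and $N=\lceil T^2/\delta\rceil$. For $j=0,\dots,J$, set $\lambda_j=2^j\ell$ and $v_j=2^{-(j+1)/2}$.

The space is $\mathbb R^n$ times $N+1$ blocks $\mathbb R^{J+1}$, numbered $0,\dots,N$.

- The objective is $f(\boldsymbol x)=\frac12\langle\boldsymbol x,\boldsymbol A\boldsymbol x\rangle$. The matrix $\boldsymbol A$ is diagonal, with entries $r_{n,1},\dots,r_{n,n}$ on $\mathbb R^n$ and $\lambda_0,\dots,\lambda_J$ on each block.
- The point $\boldsymbol x_1$ has coordinates $1/(2n\sqrt{r_{n,i}})$ on $\mathbb R^n$, equals $\boldsymbol v/\sqrt2$ on block $0$, and vanishes elsewhere.
- The noise $\boldsymbol\zeta_t$ equals $\pm\sigma\boldsymbol v$ on one of the blocks $1,\dots,N$ and vanishes elsewhere. The sign and the block are uniform and independent.

Since $\|\boldsymbol v\|<1$, (2) gives $\|\boldsymbol x_1\|\le1$, and (H1, H3, H4) hold. Let $\mathcal E$ be the event that the $T$ sampled blocks are distinct. By a union bound, $\mathbb P(\mathcal E)\ge1-\delta$. This event does not depend on the algorithm.

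Given real numbers $\eta_t,a_t$, define polynomials by $P_{T+1}=0$ and
$$c_t(z)=a_t-\eta_tP_{t+1}(z),\qquad P_t(z)=P_{t+1}(z)+zc_t(z),\qquad Q=1-P_1.\tag{3}$$
Thus $P_t(0)=0$, $Q(0)=1$ and $\deg Q\le T$. All lemmas are proved in the Appendix.

**Lemma 1.** *On $\mathcal E$, for all real stepsizes and linear outputs, the error $\Delta=f(\hat{\boldsymbol x})-f^\star$ equals*
$$\Delta=\frac1{8n^2}\sum_{i=1}^nQ(r_{n,i})^2+\frac\ell8\sum_{j=0}^JQ(\lambda_j)^2+\frac{\sigma^2\ell}4\sum_{j=0}^J\sum_{t=1}^Tc_t(\lambda_j)^2.\tag{4}$$

The second sum forces the algorithm to make progress at curvature $\ell$. The first sum forces a few very long steps to carry that progress. The third sum charges for the noise in those steps.

## 5 LOWER BOUNDS FOR ADAPTIVE STEPSIZES

### 5.1 Non-Negative Stepsizes and Averages

We begin with the case that contains the usual algorithms.

**Theorem 1.** *There is a universal $c>0$ with the following property. For all $T\ge1$, $\sigma\ge0$ and $\delta\in(0,1)$, there is a convex quadratic problem of dimension $O(T^2\ln(2T)/\delta)$, with additive i.i.d. noise, that satisfies (H1, H3, H4) and on which, with probability at least $1-\delta$,*
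$$f(\hat{\boldsymbol x})-f^\star\ge c\,R(T,\sigma)$$
*simultaneously for all $\eta_1,\dots,\eta_T\ge0$ and all averages $\hat{\boldsymbol x}$.*

**Remark.** The stepsizes may depend on $f$ and on past, present and future noise. So the theorem covers global AdaGrad with or without delay, Polyak stepsizes, norm clipping and exact line search. It exceeds the rate of momentum whenever $T^{-2}\ll\sigma\ll T^{-1/2}$. For instance, at $\sigma=T^{-3/2}$ momentum has error $O(T^{-2})$, while SGD has error $\Omega(T^{-5/3})$.

The proof uses two lemmas.

**Lemma 2.** *On $\mathcal E$, if $\Delta\le\ell/2048$, then:*

*(a) $n^2\ell\ge128$ and $\ell>\max\{T^{-2},\sigma/\sqrt T\}$;*

*(b) $|Q(\lambda_j)|\le1/16$ for all $j$;*

*(c) $\ln|Q(z)|\le n\sqrt\ell+2n\operatorname{arsinh}\sqrt{|z|}$ for all $z\in\mathbb C$.*

**Lemma 3.** *If $N_m(s)\le K/\sqrt s$ for all $0<s\le u$, then for all real $y_1,\dots,y_m$,*
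$$\sum_{t\le m}|\eta_ty_t|\le2K\sqrt u\,\max_{t\le m}|y_t|+\Big(\frac K{\sqrt u}\sum_{t\le m}\eta_t^2y_t^2\Big)^{1/2}.$$

*Proof of Theorem 1.* Use Example 1 with $\ell=R(T,\sigma)$, and work on $\mathcal E$. We may assume $\Delta\le\ell/2048$. Then Lemma 2(a) implies $\ell\le(\sigma/T)^{2/3}$.

Let $\hat{\boldsymbol x}=\sum_{t=1}^{T+1}w_t\boldsymbol x_t$ and $W_t=\sum_{s\ge t}w_s$, so that $a_t=\eta_tW_{t+1}$. Put $U_t=W_t-P_t$. By (3),
$$c_t=\eta_tU_{t+1},\qquad U_t(z)=w_t+(1-\eta_tz)U_{t+1}(z),\qquad U_{T+1}=w_{T+1},\qquad U_1=Q.$$
In particular, $U_t(-x)$ is a polynomial in $x$ with non-negative coefficients. Let $m$ be the largest $t\le T$ with $U_t(-\ell)\ge1/8$. It exists because $U_1(-\ell)\ge1$.

We first count the long steps up to time $m$. For $x\ge\ell$, the recursion and Lemma 2(c) give
$$e^{3n\sqrt x}\ge Q(-x)\ge\Pi_m(-x)U_m(-x)\ge\tfrac18\,2^{N_m(1/x)-1}.$$
Since $n\sqrt x\ge\sqrt{128}$, we get $N_m(1/x)\le4+3n\sqrt x/\ln2\le5n\sqrt x$. Hence Lemma 3 applies with $K=5n$ and any $u\le1/\ell$.

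Next, we show that the first $m$ steps carry a constant part of the progress. If $m=T$, then $P_{m+1}=0$. Otherwise,
$$|P_{m+1}(\ell)|=|U_{m+1}(0)-U_{m+1}(\ell)|\le2U_{m+1}(-\ell)\le\tfrac14.$$
As $P_1(\ell)\ge15/16$, in both cases
$$X:=\ell\sum_{t\le m}|c_t(\ell)|\ge|P_1(\ell)-P_{m+1}(\ell)|\ge\tfrac12.$$
Moreover, $|U_{t+1}(\ell)|\le1+\frac14+X\le4X$ for $t\le m$.

Apply Lemma 3 with $y_t=U_{t+1}(\ell)$ and $\sqrt u=1/(80n\ell)$, and multiply by $\ell$:
$$X\le\frac X2+20n\ell^{3/2}\Big(\sum_tc_t(\ell)^2\Big)^{1/2}.$$
Thus $\sum_tc_t(\ell)^2\ge(80n)^{-2}\ell^{-3}$. By (4), $n\le2T$ and $\ell^3\le\sigma^2/T^2$,
$$\Delta\ge\frac{\sigma^2}{(160n\ell)^2}\ge\frac\ell{320^2}.\qquad\square$$

### 5.2 Real Stepsizes and Linear Outputs

Positivity was essential above, because it prevented cancellations in $Q(-x)$. Linear outputs are more powerful. On noiseless quadratics, any nonzero stepsizes generate the whole Krylov space, so extrapolation recovers the rate $1/T^2$ even from a divergent run. Under noise, this freedom is worth at most a logarithm.

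**Theorem 2.** *Let $\sigma>0$ and $\Lambda=\ln\big(e+\frac1{\sigma^2T}\big)$. Theorem 1 holds simultaneously for all real stepsizes and all linear outputs, with $R(T,\sigma)$ replaced by*
$$R'(T,\sigma)=\min\left\{1,\ \max\left\{\frac1{T^2},\ \Big(\frac\sigma{\Lambda T}\Big)^{2/3},\ \frac\sigma{\sqrt T}\right\}\right\}.$$

The factor $\Lambda$ depends only on $\sigma^2T$. So it costs nothing in the answer to our first question.

**Corollary 1.** *Consider any rule for choosing real stepsizes and a linear output, possibly knowing $T$ and $\sigma$. Suppose that it has one of the following error guarantees, in expectation or with probability $1/2$, for all $T$, all $\sigma$ and all convex quadratic problems satisfying (H1, H3, H4).*

*(i) If the guarantee is $\varphi(T)+C\sigma/\sqrt T$, then $\varphi(T)\ge c'/T$, where $c'>0$ depends only on $C$.*

*(ii) If the guarantee is $\tilde O(T^{-p}+\sigma T^{-q})$ with $p>0$, then $p+2q\le2$. Here $\tilde O$ hides powers of $\ln T$.*

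*Proof.* By Theorem 2 with $\delta=1/4$, the guarantee is at least $\frac c2R'(T,\sigma)$. For (i), take $\sigma=\theta/\sqrt T$ with $\theta\le1$. Then
$$T\varphi(T)\ge\frac c2\Big(\frac{\theta}{\ln(e+\theta^{-2})}\Big)^{2/3}-C\theta,$$
which is positive for small $\theta$. For (ii), take $\sigma=T^{q-p}$ and let $T\to\infty$. Comparing exponents gives $p\le\frac23(p+1-q)$. $\square$

The next lemma replaces positivity. Its proof uses the maximum modulus principle to show that a run with too many long steps cannot be repaired afterwards.

**Lemma 4.** *On $\mathcal E$, suppose that $\Delta\le\ell/2048$ and $\ell\le1/2$. Let $H=(n\ell)^{-2}$ and $K=16n(1+\ln(1+H))$. Then there is $m\le T$ such that*
$$\sum_{t\le m}|c_t(\ell)-c_t(2\ell)|>\frac1{8\ell}\qquad\text{and}\qquad N_m(u)\le\frac K{\sqrt u}\quad\text{for all }0<u\le H.$$

*Proof of Theorem 2.* Use Example 1 with $\ell=R'(T,\sigma)$, work on $\mathcal E$, and assume $\Delta\le\ell/2048$. By Lemma 2(a), the middle term of $R'$ exceeds the other two. This forces
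$$\sigma^2T<1,\qquad T^{-2}<\ell=\Big(\frac\sigma{\Lambda T}\Big)^{2/3}<\frac1T.$$
So $T\ge2$, and Lemma 4 applies. Also, $H\le\Lambda^{4/3}(\sigma^2T)^{-2/3}\le e^{2\Lambda}$, which gives $K\le128\Lambda T$.

Set $\nu^2=4\Delta/(\sigma^2\ell)$. By (4), $\sum_tc_t(\lambda_j)^2\le\nu^2$ for every $j$. For $0\le j<J$, define
$$d_{t,j}=c_t(\lambda_j)-c_t(\lambda_{j+1}),\qquad X_j=\sum_{t\le m}|d_{t,j}|.$$
Then $X_0>1/(8\ell)$ and $X_{J-1}\le2\sqrt T\nu$.

We bound each $X_j$ by the next one, using a combination in which the coefficients $a_t$ cancel. Fix $j\le J-2$ and let
$$Y_t=2P_t(\lambda_j)-3P_t(\lambda_{j+1})+P_t(\lambda_{j+2}).$$
From (3),
$$2d_{t,j}-d_{t,j+1}=-\eta_tY_{t+1},\qquad Y_t-Y_{t+1}=\lambda_j(2d_{t,j}-4d_{t,j+1}).$$
The first identity gives $\sum_t\eta_t^2Y_{t+1}^2\le(6\nu)^2$. Lemma 2(b) gives $|Y_1|\le3/8$, so the second identity gives
$$\max_{t\le m}|Y_{t+1}|\le\tfrac38+\lambda_j(2X_j+4X_{j+1}).$$
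Now apply Lemma 3 with $y_t=Y_{t+1}$ and $\sqrt u=1/(64K\lambda_j)\le\sqrt H$:
$$2X_j-X_{j+1}\le\sum_{t\le m}|\eta_tY_{t+1}|\le\frac3{256\lambda_j}+\frac{X_j}{16}+\frac{X_{j+1}}8+48K\nu\sqrt{\lambda_j}.$$
Rearranging,
$$X_j\le0.6\,X_{j+1}+\frac1{160\lambda_j}+25K\nu\sqrt{\lambda_j}.$$

We iterate this inequality. The resulting geometric series converge because $0.6\sqrt2<1$. Also, $0.6^{J-1}\le2^{-(J-1)/2}\le2\sqrt\ell$. Therefore
$$\frac1{8\ell}<X_0\le4\nu\sqrt{T\ell}+\frac1{112\ell}+166K\nu\sqrt\ell.$$
Since $4\sqrt T\le K$, this yields $\frac1{9\ell}\le167K\nu\sqrt\ell$. Hence
$$\Delta=\frac{\sigma^2\ell\nu^2}4\ge\frac{\sigma^2}{(3006K\ell)^2}\ge\frac\ell{(3006\cdot128)^2}.\qquad\square$$

## 6 MATCHING CONVERGENCE RATES

We now show that the lower bound is the right one for quadratics. Throughout this section, $f(\boldsymbol x)=f^\star+\frac12\langle\boldsymbol x-\boldsymbol x^\star,\boldsymbol A(\boldsymbol x-\boldsymbol x^\star)\rangle$ with $0\preceq\boldsymbol A\preceq\boldsymbol I$. We assume (H3) and noise variance at most $\sigma^2$.

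### 6.1 Known Noise Level

**Theorem 3.** *There are non-negative stepsizes and averaging weights, depending only on $T$ and $\sigma$, such that $\mathbb E[f(\hat{\boldsymbol x})-f^\star]\le8R(T,\sigma)$.*

**Remark.** Together with Theorem 1, this determines the minimax rate of averaged SGD on quadratics over all non-negative stepsize rules. It also shows that Corollary 1(ii) is sharp. Indeed, if $1\le p\le2$ and $p+2q=2$, then $(\sigma/T)^{2/3}=(T^{-p})^{1/3}(\sigma T^{-q})^{2/3}$, so $R(T,\sigma)\le T^{-p}+\sigma T^{-q}$.

Call a finite deterministic sequence of non-negative stepsizes *stable* if $|\prod_{t>s}(1-\eta_t\lambda)|\le1$ for all $s\ge0$ and $\lambda\in[0,1]$. A *$k$-cycle* is the decreasing sequence $1/r_{k,1},\dots,1/r_{k,k}$. By (2), its sum is $2k^2$.

**Lemma 5.** *Any concatenation of cycles and of stepsizes in $[0,1]$ is stable, and stays so if zeros are inserted.*

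**Lemma 6.** *For a stable sequence, let $\tau=\sum_t\eta_t>0$, $V=\sum_t\eta_t^2$ and $\bar{\boldsymbol x}=\frac1\tau\sum_t\eta_t\boldsymbol x_t$. Then*
$$\mathbb E[f(\bar{\boldsymbol x})-f^\star]\le\frac{2(1+\sigma^2V)}\tau.$$
*Moreover, with probability at least $1-8\sigma^2V$, both $\|\bar{\boldsymbol x}-\boldsymbol x_1\|\le2$ and $\|\nabla f(\bar{\boldsymbol x})\|\le3/\tau$.*

*Proof of Theorem 3.* If $\sigma\le T^{-1/2}$, let $k=\min\{T,\lfloor(\sigma^2T)^{-1/3}\rfloor\}$, with $k=T$ when $\sigma=0$. Repeat the $k$-cycle $\lfloor T/k\rfloor$ times and pad with zeros. Then $\tau\ge kT$ and $V\le2k^2\tau$. By Lemmas 5 and 6, the expected error is at most
$$\frac2{kT}+4\sigma^2k^2\le8R(T,\sigma).$$
If $T^{-1/2}<\sigma\le\sqrt T$, the constant stepsize $1/(\sigma\sqrt T)$ gives at most $4\sigma/\sqrt T$. If $\sigma>\sqrt T$, return $\boldsymbol x_1$, whose error is at most $1/2$. $\square$

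### 6.2 Unknown Noise Level

AdaGrad does not need to know $\sigma$. The faster rate can also be reached without this knowledge, given $T$, $M$ and $D$.

**Theorem 4.** *For each $T\ge3$, there are non-negative stepsizes and a rule for selecting an average, neither depending on $\sigma$ or $\delta$, such that for all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(\hat{\boldsymbol x})-f^\star\le C\ln^2(T)\,R\big(T,\sigma/\sqrt\delta\big),$$
*where $C$ is universal.*

We increase the stepsizes in phases and select a candidate by its estimated gradient norm, as in the post-optimization phase of Ghadimi and Lan (2013).

*Proof.* Let $B=2^L$ be the largest power of two with $3B(2L+1)\le T$. Run phases $j=-L,\dots,L$ in this order, each with $B$ nonzero steps. For $j<0$ these steps equal $2^{j+1}$. For $j\ge0$ they form $B/2^j$ copies of the $2^j$-cycle. In both cases they sum to $2^{j+1}B$.

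Before each nonzero step $\eta$ of phase $j$, insert $\lceil\eta/2^{j+1}\rceil$ zero steps, and record the mean of the stochastic gradients that they return. Each phase then has at most $3B$ steps.

Let $\tau_j,V_j,\bar{\boldsymbol x}_j$ be the quantities of Lemma 6 for the whole run up to the end of phase $j$. Then
$$2^{j+1}B\le\tau_j\le2^{j+2}B,\qquad V_j\le8B\max\{4^j,8^j\}.$$
Let $\hat{\boldsymbol g}_j$ be the average of the recorded means, with the same weights as $\bar{\boldsymbol x}_j$. Among the $\bar{\boldsymbol x}_j$ within distance $2$ of $\boldsymbol x_1$, return one with the smallest $\|\hat{\boldsymbol g}_j\|$. If there is none, return $\boldsymbol x_1$. In either case $\|\hat{\boldsymbol x}-\boldsymbol x^\star\|\le3$, so the error is at most $\frac32\|\nabla f(\hat{\boldsymbol x})\|\le\frac92$.

Since $\nabla f$ is affine and the $\boldsymbol\zeta_t$ are martingale differences,
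$$\mathbb E\|\hat{\boldsymbol g}_j-\nabla f(\bar{\boldsymbol x}_j)\|^2\le\frac{\sigma^22^{j+1}}{\tau_j}\le\frac{\sigma^2}B.$$
Put $s=\sigma/\sqrt\delta$. By Markov's inequality, with probability at least $1-\delta/3$ all these estimation errors are at most $s\sqrt{3(2L+1)/B}$.

Let $i$ be the last phase with $100s^2B\max\{4^i,8^i\}\le1$. If there is none, then $s/\sqrt B>1/10$ and the bound $9/2$ suffices. Otherwise $8\sigma^2V_i\le2\delta/3$. By Lemma 6 and the selection rule, with probability at least $1-\delta$,
$$\|\nabla f(\hat{\boldsymbol x})\|\le\frac3{\tau_i}+2s\sqrt{\frac{3(2L+1)}B}.$$
The maximality of $i$ gives $1/\tau_i\le\max\{B^{-2},5(s/B)^{2/3},10s/\sqrt B\}$. The claim follows from $B=\Omega(T/\ln T)$ and $L=O(\ln T)$. $\square$

## 7 DISCUSSION AND FUTURE WORK

The rate of Li and Orabona (2019) is on the boundary of what scalar stepsizes can do. Any gain in the exponent of $1/T$ costs at least half as much in the exponent of the noise term. This remains true with hindsight, negative steps and extrapolation. To get both terms of the optimal rate, one has to change the update (1).

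The analysis has limits. Our upper bounds are for quadratics in exact arithmetic, and the iterates inside a cycle can be very large. On general smooth convex functions the lower bounds apply, but they may not be tight for $\sigma\ll T^{-1/2}$. For linear outputs, a factor $\Lambda^{2/3}$ separates Theorems 2 and 3. Finally, the construction needs a dimension that grows with $T$, and it does not cover coordinate-wise stepsizes, projections, or mini-batches whose size changes with the step.

## References

- *Adaptive Gradient Descent Breaks the Silver Rate.* arXiv:2612.38130, 2026.
- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.
- *A Near Optimal Stepsize Schedule for Stochastic Gradient Method in Smooth Convex Optimization.* arXiv:2612.38556, 2026.
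- A. Attia, T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. ICML, 2023.
- L. Bai, B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.
- R. P. Boas. *Entire Functions.* Academic Press, 1954.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 1971.
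- K. Levy, A. Yurtsever, V. Cevher. Online adaptive methods, universality and acceleration. NeurIPS, 2018.
- X. Li, F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. AISTATS, 2019.
- J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
- D. Scieur, A. d'Aspremont, F. Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270, 2017.
- *The Sample Cost of Long Gradient Steps.* arXiv:2612.50733, 2027.
- C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
- Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
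- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics*, 1953.

## A Appendix

### A.1 Proof of Lemma 1

We claim that
$$\sum_{s\ge t}a_s\boldsymbol g_s=P_t(\boldsymbol A)\boldsymbol x_t+\sum_{s\ge t}c_s(\boldsymbol A)\boldsymbol\zeta_s.$$
This is trivial for $t=T+1$. The backward induction step follows from (1) and (3):
$$a_t\boldsymbol g_t+P_{t+1}(\boldsymbol A)\boldsymbol x_{t+1}=P_{t+1}(\boldsymbol A)\boldsymbol x_t+c_t(\boldsymbol A)\boldsymbol g_t=P_t(\boldsymbol A)\boldsymbol x_t+c_t(\boldsymbol A)\boldsymbol\zeta_t.$$
Hence $\hat{\boldsymbol x}=Q(\boldsymbol A)\boldsymbol x_1-\sum_tc_t(\boldsymbol A)\boldsymbol\zeta_t$. On $\mathcal E$, these $T+1$ vectors have disjoint supports. Evaluating $f$ and using $\lambda_jv_j^2=\ell/2$ gives (4). $\square$

### A.2 Proofs of Section 5

*Proof of Lemma 2.* Write $Q(z)=\sum_{k<n}q_kC_k(1-2z)$. Discrete orthogonality at the zeros of $C_n$, together with (4), gives
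$$\frac12\sum_kq_k^2\le\frac1n\sum_iQ(r_{n,i})^2\le8n\Delta.$$
By Cauchy–Schwarz, $\sum_k|q_k|\le4n\sqrt\Delta$. By (2), $|C_k(1-2z)|\le C_k(1+2|z|)=\cosh(2k\operatorname{arsinh}\sqrt{|z|})$. Thus
$$|Q(z)|\le4n\sqrt\Delta\,\exp\big(2n\operatorname{arsinh}\sqrt{|z|}\big).\tag{5}$$
Since $4n\sqrt\Delta\le n\sqrt\ell\le e^{n\sqrt\ell}$, (c) follows. Part (b) follows from $Q(\lambda_j)^2\le8\Delta/\ell$.

At $z=0$, (5) gives $\Delta\ge1/(16n^2)$. So $n^2\ell\ge128$, and hence $\ell>T^{-2}$. Finally, $\ell\sum_tc_t(\ell)=1-Q(\ell)\ge15/16$. Cauchy–Schwarz and (4) then give $\Delta\ge\sigma^2/(8\ell T)$, which forces $\ell>\sigma/\sqrt T$. $\square$

*Proof of Lemma 3.* The steps $t\le m$ with $|\eta_t|\le u$ satisfy $\sum|\eta_t|\le\int_0^uN_m(s)\,ds\le2K\sqrt u$. There are at most $K/\sqrt u$ other steps, and we apply Cauchy–Schwarz to them. $\square$

*Proof of Lemma 4.* Define the polynomials $G_t(z)=-2\ell^2P_t[z,\ell,2\ell]$, where brackets denote divided differences. By (3), $P_t=(1-\eta_tz)P_{t+1}+a_tz$. The Leibniz rule for divided differences gives
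$$G_t(z)=(1-\eta_tz)G_{t+1}(z)+b_t,\qquad b_t=2\ell^2\eta_tP_{t+1}[\ell,2\ell]=2\ell\big(c_t(\ell)-c_t(2\ell)\big).$$
Therefore, for every $s$,
$$G_1=\sum_{t<s}b_t\Pi_t+\Pi_sG_s.\tag{6}$$
Since $G_{T+1}=0$, Lemma 2(b) gives
$$\sum_{t\le T}b_t=G_1(0)=1-2Q(\ell)+Q(2\ell)\ge\tfrac34.$$
Let $m$ be the first index with $\sum_{t\le m}|b_t|>1/4$. This proves the first claim.

For the second claim, we move the zeros of $\Pi_s$ to the positive axis, a standard device for minimum modulus estimates (Boas, 1954). Let
$$\pi_s(\rho)=\prod_{t<s}\big|1-|\eta_t|\rho\big|.$$
Fix $\rho>0$ and choose $s\le m$ maximizing $\pi_s(\rho)$, so that $\pi_s(\rho)\ge\pi_1(\rho)=1$. On the circle $|z|=\rho$, we have $|1-\eta_tz|\ge|1-|\eta_t|\rho|$. Hence, on this circle,
$$|\Pi_s(z)|\ge\pi_s(\rho),\qquad\Big|\frac{\Pi_s(z)}{\Pi_t(z)}\Big|\ge\frac{\pi_s(\rho)}{\pi_t(\rho)}\ge1\quad\text{for }t<s.$$
Also $\sum_{t<s}|b_t|\le1/4$, so (6) at $z=0$ gives $G_s(0)\ge1/2$. Divide (6) by $\Pi_s$ on the circle, and apply the maximum modulus principle to the polynomial $G_s$:
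$$\frac12\le\max_{|z|=\rho}|G_s(z)|\le\frac{\max_{|z|=\rho}|G_1(z)|}{\pi_s(\rho)}+\frac14.$$
It follows that $\pi_m(\rho)\le\pi_s(\rho)\le4\max_{|z|=\rho}|G_1(z)|$.

To bound $G_1$, let $r=2\rho+4\ell$. For $|z|=\rho$, Cauchy's formula gives
$$G_1(z)=\frac{2\ell^2}{2\pi i}\oint_{|w|=r}\frac{Q(w)\,dw}{(w-z)(w-\ell)(w-2\ell)}.$$
Each factor in the denominator has modulus at least $r/2$, and $r\ge4\ell$. So $|G_1(z)|\le\max_{|w|=r}|Q(w)|$.

Now put $\rho=y^2$ with $y>0$. By concavity, $\operatorname{arsinh}\sqrt r\le\sqrt2\operatorname{arsinh}y+2\sqrt\ell$. Lemma 2(c) and $\ln4\le n\sqrt\ell$ then give
$$\ln\pi_m(y^2)\le6n\sqrt\ell+3n\operatorname{arsinh}y.\tag{7}$$

We transfer (7) to the negative axis. For $\eta\ge0$ and $x>0$, the Poisson formula in the upper half-plane, applied to $\ln|1-\eta w^2|$ at $w=i\sqrt x$, reads
$$\ln(1+\eta x)=\frac2\pi\int_0^\infty\ln|1-\eta y^2|\,\frac{\sqrt x}{x+y^2}\,dy.$$
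Using $\operatorname{arsinh}y\le y$ on $[0,1]$ and $\operatorname{arsinh}y\le1+\ln y$ on $[1,\infty)$, we also have
$$\int_0^\infty\frac{\operatorname{arsinh}y}{x+y^2}\,dy\le\frac12\ln\Big(1+\frac1x\Big)+2.$$
Take $x=1/u$ with $u\le H$, so that $x\ge n^2\ell^2\ge\ell$. Summing the Poisson formula over $t<m$ and using (7),
$$(N_m(u)-1)\ln2\le\sum_{t<m}\ln(1+|\eta_t|x)\le n\sqrt x\,\big(10+\ln(1+H)\big).$$
Since $n\sqrt x\ge1$, we conclude that $N_m(u)\le K/\sqrt u$. $\square$

### A.3 Proofs of Section 6

*Proof of Lemma 5.* A single stepsize in $[0,1]$ is stable. Stability is preserved by concatenation and by inserting zeros. It remains to bound $\prod_{i>s}(1-\lambda/r_{k,i})$ for $0\le s<k$.

If $\lambda\le2r_{k,s+1}$, every factor lies in $[-1,1]$. Otherwise, each omitted factor with $i\le s$ has modulus at least one, so the product has modulus at most $|C_k(1-2\lambda)|\le1$. $\square$

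*Proof of Lemma 6.* Let
$$h_s(\lambda)=\sum_{t>s}\eta_t\prod_{s<r<t}(1-\eta_r\lambda),\qquad\text{so that}\qquad\lambda h_s(\lambda)=1-\prod_{t>s}(1-\eta_t\lambda).$$
By stability, $0\le\lambda h_s\le2$ on $[0,1]$. If $\lambda\tau\le1$, all factors lie in $[0,1]$, and so $0\le h_s\le\tau$. Hence $0\le h_s\le2\tau$ and $\lambda h_s^2\le4\tau$ on all of $[0,1]$.

Unrolling (1) gives $\bar{\boldsymbol x}-\boldsymbol x^\star=\boldsymbol u-\boldsymbol y$, where
$$\boldsymbol u=\frac1\tau h_0(\boldsymbol A)(\boldsymbol x_1-\boldsymbol x^\star),\qquad\boldsymbol y=\frac1\tau\sum_s\eta_sh_s(\boldsymbol A)\boldsymbol\zeta_s.$$
The vector $\boldsymbol u$ is deterministic, and
$$\langle\boldsymbol u,\boldsymbol A\boldsymbol u\rangle\le4/\tau,\qquad\|\boldsymbol u-(\boldsymbol x_1-\boldsymbol x^\star)\|\le1,\qquad\|\tau\boldsymbol A\boldsymbol u\|\le2.$$
The vector $\boldsymbol y$ is a sum of martingale differences. So $\mathbb E\boldsymbol y=0$, and
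$$\mathbb E\langle\boldsymbol y,\boldsymbol A\boldsymbol y\rangle\le4\sigma^2V/\tau,\qquad\mathbb E\|\boldsymbol y\|^2\le4\sigma^2V,\qquad\mathbb E\|\tau\boldsymbol A\boldsymbol y\|^2\le4\sigma^2V.$$
The first bound in each of these two displays gives the claim in expectation. By Markov's inequality, $\|\boldsymbol y\|\le1$ and $\|\tau\boldsymbol A\boldsymbol y\|\le1$ hold together with probability at least $1-8\sigma^2V$, which gives the second claim. $\square$
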